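\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Convergence Proof for Hybrid Federated Learning
under Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hybrid Federated Learning (FL), the server trains on a small dataset of its
own between rounds of client training. Bian, Wang, Yang, Shen and Xu stated
non-convex convergence bounds for three such methods: CLG-SGD, FedCLG-C and
FedCLG-S. We give one short proof for all three, consisting of two triangle
inequalities and one use of the descent inequality. Under the independent
sampling that the original proofs use, it recovers every term of the stated
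bounds, with absolute constants, on the whole range of learning rates. The
original description of the algorithms instead reuses samples within a round.
We show that the stated bounds are false in that model. When the server loss is
smooth, the same proof gives corrected bounds, and their leading noise term is
tight for FedCLG.
\end{abstract}

\begin{IEEEkeywords}
Hybrid Federated Learning, Partial Participation, Non-Convex Optimization
\end{IEEEkeywords}

\section{Introduction}
Federated Learning \cite{mcmahan} trains a shared model on data that remain
with the clients. When few clients take part in a round and their data differ,
the averaged update is a noisy estimate of the global gradient. A server that
holds a small representative dataset can help in two ways. It can continue
training after aggregation, as in CLG-SGD \cite{clg}. It can also use its own
gradient to correct the client updates, as in the FedCLG method of Bian et al.\
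\cite{bian}.

The main result of \cite{bian} is a six-term convergence bound for FedCLG with
no partial participation error. It is their Theorem~2 for the client-side
version and their Theorem~3 for the server-side version. Their Theorem~1 is the
companion bound for CLG-SGD. The proofs occupy three appendices and estimate 35
labelled intermediate quantities.

These theorems need one clarification. The proofs in \cite{bian} treat every
occurrence of a stochastic gradient as an independent sample. The algorithms,
as described there, use one server dataset and one correction per client for a
whole round. The two models behave differently, so we treat both. Our
contributions are the following.
\begin{itemize}
\item We prove a single bound for all three algorithms in both models
(Theorem~\ref{thm}). The proof estimates only two unknown quantities: how far
the clients move in a round, and how far the server moves.
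\item Under independent sampling, this gives Theorems 1--3 of \cite{bian} term
for term, with an absolute constant (Corollary~\ref{cor}). For FedCLG-C it
allows larger learning rates and improves one term by the number of local
steps.
\item Under sample reuse, the bounds of \cite{bian} are false as stated. They
hold if the server loss is smooth and the constant may depend on the numbers of
sampled clients and steps. Neither condition can be dropped
(Propositions~\ref{lower} and~\ref{rough}).
\end{itemize}

Section II reviews earlier work and Section III fixes the setting. Section IV
states the convergence results, Section V gives the counterexamples, and
Section VI concludes. The appendices hold the proofs.

\section{Related Works}
\subsection{Federated Learning}
It is standard to view a round of local training as a perturbed gradient step
and to bound the perturbation by the client drift
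\cite{scaffold,reddi,yang}. The mean squared drift is usually controlled by
unrolling a recursion \cite{scaffold,reddi}, or by bounding it by a small
multiple of itself \cite{fednova}. Both devices appear in \cite{bian}. A recent
analysis of FedAvg under weaker noise assumptions \cite{abc} assigns virtual
trajectories to the unsampled clients and has separate lemmas for sampling
error, drift and gradient dissimilarity. We keep the perturbed-step view and
the self-bounding idea, and apply the latter to a maximum of unsquared norms.
In this form it is the classical a priori estimate for Picard iteration. We
claim no novelty for these tools.

\subsection{Hybrid Federated Learning}
Yang, Chen and Shen \cite{clg} introduced CLG-SGD. Mai, La and Zhang \cite{mai}
analyzed a similar method under partial participation, with a fixed server
dataset and a smooth server loss. Their guarantee concerns a weighted sum of
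the client and server objectives, and their method has no correction term. The
closest work is \cite{bian}, to which FedCLG and the form of the bounds are
due. We know of no other proof of those bounds.

\subsection{Variance Reduction}
The FedCLG correction is a control variate in the style of SVRG \cite{svrg}.
SCAFFOLD \cite{scaffold} and Mime \cite{mime} build such corrections from
client gradients, whereas FedCLG takes its reference gradient from the server's
data. The cancellation of heterogeneity in our proof is the usual one for these
methods.

\section{Problem Formulation and Algorithms}
\subsection{Problem Formulation}
The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. Write
$f_0=f(x_0)$ and $f_*=\inf f>-\infty$. A random server dataset of size $m_s$
defines a loss $f_s$. The first four assumptions are those of \cite{bian}.

\begin{assumption}\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz.
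\end{assumption}
\begin{assumption}\label{a2}
For each fixed $x$, $\E\nabla f_s(x)=\nabla f(x)$ and
$\E\|\nabla f_s(x)-\nabla f(x)\|^2\le\sigma_s^2:=\sigma^2/m_s$.
\end{assumption}
\begin{assumption}\label{a3}
A stochastic gradient of client $i$ at $x$ has mean $\nabla f_i(x)$ and
variance at most $\sigma_l^2$.
\end{assumption}
\begin{assumption}[not needed for FedCLG-C]\label{a4}
$\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_g$ for all $i$ and $x$.
\end{assumption}

A \emph{client draw} is a stochastic gradient on a new mini-batch. A
\emph{server draw} is a value of $\nabla f_s$ on a new dataset. Here ``new''
means sampled independently of everything before it. As in the proofs of
\cite{bian}, the server uses the full gradient of its dataset.

\subsection{CLG-SGD and FedCLG}
Let $\eta,\eta_g,\gamma>0$ be the client, aggregation and server learning
rates. In each round the clients take $K\ge1$ steps and the server takes
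$E\ge0$ steps. Put
\[
a=\eta\eta_gK,\qquad b=\gamma E,\qquad h=a+b,\qquad \rho=\eta KL .
\]
Round $t$ uses the first $M$ entries of a new uniformly random ordering
$i_1,\dots,i_N$ of the clients. Starting from $u_{j,0}=x_t$, it computes, for
$1\le j\le M$, $0\le k<K$ and $0\le e<E$,
\begin{align}
u_{j,k+1}&=u_{j,k}-\eta\,\big(g_{j,k}+[c_{j,k}]\big),\label{local}\\
y_0&=x_t-\frac{a}{MK}\sum_{j,k}\big(g_{j,k}+[c_{j,k}]\big),\label{agg}\\
y_{e+1}&=y_e-\gamma g^s_e,\qquad x_{t+1}=y_E.\label{server}
\end{align}
Here $g_{j,k}$ is a draw of client $i_j$ at $u_{j,k}$, and $g_e^s$ is a server
gradient at $y_e$. The correction $c_{j,k}$ estimates
$\nabla f(x_t)-\nabla f_{i_j}(x_t)$. FedCLG-C includes the bracketed term in
both \eqref{local} and \eqref{agg}. FedCLG-S includes it in \eqref{agg} only.
CLG-SGD omits it from both.

\subsection{Two Sampling Models}
\emph{Model I (independent sampling).} Each $g^s_e$ is a server draw. Each
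$c_{j,k}$ is a server draw at $x_t$ minus a draw of client $i_j$ at $x_t$.

This is the model in which the calculations of \cite{bian} are made. Their
bound on $T_{13}$ adds the variances of the $E$ server steps. Their bounds on
$C_{10}$ and $C_2$ add the variances of the $MK$ occurrences of the correction,
in the first case with an explicit appeal to independence.

\emph{Model R (sample reuse).} One new server dataset is used for the whole
round. Thus $g^s_e=\nabla f_s(y_e)$ and $c_{j,k}=\nabla f_s(x_t)-g_j$, where
$g_j$ is a single draw of client $i_j$ at $x_t$.

This is the model in which \cite{bian} describes the algorithms. Here $y_e$
depends on the dataset, so Assumption~\ref{a2} does not apply at $y_e$. We add
the following condition, as in \cite{mai}. It holds whenever the per-sample
loss is $L$-smooth.

\begin{assumption}[Model R only]\label{a5}
Every realization of $\nabla f_s$ is $L$-Lipschitz.
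\end{assumption}

\section{Convergence Analysis of CLG-SGD and FedCLG}
The algorithm and the model enter the analysis through two numbers: the noise
level $\delta$ along one client trajectory, and the noise level $\nu$ of a whole
round. Let $\theta^2=\frac{N-M}{M(N-1)}$, with $\theta=0$ if $M=N$, and define
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{clll}
\toprule
\text{Model}&\text{Algorithm}&\delta&\nu\\
\midrule
\text{I}&\text{FedCLG-C}&(\sigma_s+2\sigma_l)/\sqrt K
 &a(\sigma_s+2\sigma_l)/\sqrt{MK}+\gamma\sqrt E\,\sigma_s\\
\text{I}&\text{FedCLG-S}&\sigma_g+\sigma_l/\sqrt K
 &a(\sigma_s+2\sigma_l)/\sqrt{MK}+\gamma\sqrt E\,\sigma_s\\
\text{I}&\text{CLG-SGD}&\sigma_g+\sigma_l/\sqrt K
 &a(\theta\sigma_g+\sigma_l/\sqrt{MK})+\gamma\sqrt E\,\sigma_s\\
\midrule
\text{R}&\text{FedCLG-C}&\sigma_s+2\sigma_l
 &a(\sigma_s+2\sigma_l/\sqrt M)+b\sigma_s\\
\text{R}&\text{FedCLG-S}&\sigma_g+\sigma_l/\sqrt K
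 &a(\sigma_s+2\sigma_l/\sqrt M)+b\sigma_s\\
\text{R}&\text{CLG-SGD}&\sigma_g+\sigma_l/\sqrt K
 &a(\theta\sigma_g+\sigma_l/\sqrt{MK})+b\sigma_s\\
\bottomrule
\end{array}
\end{equation}

\begin{theorem}\label{thm}
Let $\eta\le\frac1{3KL}$, $\eta\eta_g\le\frac1{27KL}$ and
$\gamma\le\frac1{6EL}$; that is,
\begin{equation}\label{steps}
\rho\le\tfrac13,\qquad aL\le\tfrac1{27},\qquad bL\le\tfrac16 .
\end{equation}
Under the assumptions of Section III, in each case of \eqref{table} and for
every $T\ge1$,
\begin{equation}\label{main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
\le\frac6h\left(\frac{f_0-f_*}{T}+4a\rho^2\delta^2+4L\nu^2\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{corollary}[Theorems 1--3 of \cite{bian}]\label{cor}
In Model I, under the hypotheses of Theorem~\ref{thm},
\begin{equation}\label{six}
\begin{split}
\min_{0\le t<T}\E\|\nabla f(x_t)\|^2\le\frac{C}{\gamma E+\eta\eta_gK}
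\bigg(&\frac{f_0-f_*}{T}+\eta^3\eta_gL^2K^3A+\frac{\gamma^2EL\sigma^2}{m_s}\\
&+\eta^2\eta_g^2LB+\eta^3\eta_gL^2K^2\sigma_l^2
+\frac{\eta^2\eta_g^2LK\sigma_l^2}{M}\bigg)
\end{split}
\end{equation}
with $C=288$, where
\[
(A,B)=
\begin{cases}
\big(\sigma^2/m_s,\ K\sigma^2/(Mm_s)\big)&\text{for FedCLG-C},\\
\big(\sigma_g^2,\ K\sigma^2/(Mm_s)\big)&\text{for FedCLG-S},\\
\big(\sigma_g^2,\ K^2\theta^2\sigma_g^2\big)&\text{for CLG-SGD}.
\end{cases}
\]
In Model R the same bound holds with $C=288\max\{MK,E\}$.
\end{corollary}
\begin{proof}
Expand $\delta^2$ and $\nu^2$ in \eqref{main} using
$(p+q+r)^2\le3(p^2+q^2+r^2)$, and note that $a\rho^2=\eta^3\eta_gL^2K^3$.
Each Model R entry of \eqref{table} is at most $\sqrt{\max\{MK,E\}}$ times the
corresponding Model I entry.
\end{proof}

\begin{remark}
For FedCLG-C, \cite{bian} requires $\eta\le\frac1{8KL}$ and
$\eta\eta_g\le\frac1{36KL}$, which is more restrictive than \eqref{steps}. In
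Model I the expansion above even gives $A=\sigma^2/(Km_s)$ for this algorithm.
\end{remark}

\begin{remark}\label{rates}
Take $\eta=\Theta(1/(K\sqrt T))$, $\eta_g=\Theta(\sqrt{MK})$ and
$\gamma=\Theta(1/\sqrt{ET})$, subject to \eqref{steps}. Then
$h=\Theta((\sqrt{MK}+\sqrt E)/\sqrt T)$ and $\rho^2=\mathcal O(1/T)$. In Model
I, both versions of FedCLG have $\nu^2=\mathcal O(1/T)$, so their rate is
\[
\mathcal O\bigg(\frac1{(\sqrt{MK}+\sqrt E)\sqrt T}
+\frac{\sqrt{MK}}{(\sqrt{MK}+\sqrt E)\,T}\bigg).
\]
For CLG-SGD, $\nu^2=\mathcal O(K/T)$ and the first term gains a factor $K$.
These are Corollaries 1--3 of \cite{bian}.
\end{remark}

\begin{remark}
Three choices shorten the proof. First, each update direction is split into
$\nabla f(x_t)$, centered noise and a remainder that is bounded pathwise. We
never compute the mean of the remainder, so we need neither trajectories for
unsampled clients nor polarization identities. Second, the drift is not squared
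until the last step, so each drift bound is one linear inequality and no
recursion is unrolled. Third, $x_{t+1}$ is itself a server iterate, so one
number bounds both the server drift and the length of the full step.
\end{remark}

\section{The Effect of Sample Reuse}
The extra factor and the extra assumption in Model R cannot be avoided by a
different proof.

\begin{proposition}\label{lower}
Consider Model R with $L=1$ and learning rates satisfying \eqref{steps}. Let
$V=h^2\sigma_s^2+a^2\sigma_l^2/M$ for either version of FedCLG, and
$V=b^2\sigma_s^2$ for CLG-SGD. There is a problem on $\mathbb R$ with
$\nabla f(x)=x$, satisfying Assumptions \ref{a1}--\ref{a5}, such that
$x_0^2\ge V/(8h)$ implies
\[
\E|\nabla f(x_t)|^2\ge\frac{V}{8h}\qquad\text{for all }t\ge0 .
\]
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
Take $\sigma_s=\sigma_l=\sigma_g=x_0=K=1$, $M=E=T=n$, $a=b=\frac1{36}$ and
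$\eta=\frac1{8n}$. These rates are admissible in all three theorems of
\cite{bian}. The right side of \eqref{six} is $\mathcal O(C/n)$, while the left
side is at least $1/576$. So in Model R none of the three holds with an absolute
constant.
\end{remark}

\begin{remark}
For FedCLG in Model R we have $\nu^2\le5V$, so the term $L\nu^2/h$ in
\eqref{main} is tight up to an absolute constant. This term does not involve
$\sigma_g$. The qualitative conclusion of \cite{bian} therefore survives: the
correction removes the partial participation error. The server noise that
replaces it, however, does not average out over clients or steps.
\end{remark}

\begin{proposition}\label{rough}
Consider Model R with $M=K=E=m_s=\eta_g=1$ and $\eta=\gamma=a\le\frac1{36}$.
There is a problem with $f(x)=x^2/2$, satisfying Assumptions
\ref{a1}--\ref{a4} with $L=1$ and $\sigma=4$, on which both versions of FedCLG
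started at $x_0=1$ have $x_t=1$ for all $t$.
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

Here the left side of \eqref{six} equals $1$, and the right side tends to $0$
as $a\to0$ and $aT\to\infty$. Without Assumption~\ref{a5}, the FedCLG bounds
thus fail in Model R even if $C$ depends on $M$, $K$ and $E$.

\section{Conclusion}
A round of CLG-SGD or FedCLG is a gradient step with step size
$\eta\eta_gK+\gamma E$, perturbed by centered noise and by a drift that two
triangle inequalities control. This proves the bounds of \cite{bian} under the
independence their derivation uses. When samples are reused, only the two noise
levels in the proof change, and the resulting loss is unavoidable.

\appendices
\section{Proof of Theorem 1}
Fix a round $t$ and write $x=x_t$ and $G=\nabla f(x)$. Let $\E_t$ denote
expectation given the earlier rounds, and let $\|X\|_t=(\E_t\|X\|^2)^{1/2}$.
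This is an $L^2$ norm, so it obeys the triangle inequality.

\emph{Noise.} Let $\xi_{j,k}=g_{j,k}-\nabla f_{i_j}(u_{j,k})$,
$\omega_j=\nabla f_{i_j}(x)-G$ and $\chi_{j,k}=c_{j,k}+\omega_j$. Thus
$\chi_{j,k}$ is the error of the server draw in $c_{j,k}$ minus the error of
the client draw. Every update direction is $G$ plus noise plus a remainder:
\begin{align*}
g_{j,k}&=G+(\xi_{j,k}+\omega_j)+r_{j,k},\\
g_{j,k}+c_{j,k}&=G+(\xi_{j,k}+\chi_{j,k})+r_{j,k},\\
g^s_e&=G+\zeta_e+s_e .
\end{align*}
Here $r_{j,k}=\nabla f_{i_j}(u_{j,k})-\nabla f_{i_j}(x)$. In Model I, take
$s_e=\nabla f(y_e)-\nabla f(x)$, so that $\zeta_e$ is the error of the draw
$g_e^s$. In Model R, take $s_e=\nabla f_s(y_e)-\nabla f_s(x)$, so that
$\zeta_e=\nabla f_s(x)-G$. In all cases $\xi,\omega,\chi,\zeta$ have mean zero,
and
\begin{equation}\label{lip}
\|r_{j,k}\|\le L\|u_{j,k}-x\|,\qquad \|s_e\|\le L\|y_e-x\| .
\end{equation}
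Let $w_{j,k}$ and $w'_{j,k}$ be the noise in the directions used in
\eqref{local} and \eqref{agg}, respectively. For $k\le K$ and $e\le E$,
\begin{equation}\label{noise}
\Big\|\sum_{\tau<k}w_{j,\tau}\Big\|_t\le K\delta
\qquad\text{and}\qquad \|Z_e\|_t\le\nu,
\quad\text{where }
Z_e=\frac a{MK}\sum_{j,k}w'_{j,k}+\gamma\sum_{\tau<e}\zeta_\tau .
\end{equation}
To see this, bound each kind of noise separately. Errors of distinct draws are
martingale differences, hence orthogonal. A sum of $n$ of them has norm at most
$\sqrt n\,\sigma_l$ for clients and $\sqrt n\,\sigma_s$ for the server, while
repeating an error $n$ times multiplies its norm by $n$. The vectors $\omega_j$
do not occur in FedCLG-C. In the other algorithms $\|\omega_j\|\le\sigma_g$.
Since $\sum_{j=1}^N\omega_j=0$, symmetry gives
$\E_t\langle\omega_j,\omega_{j'}\rangle=-\|\omega_1\|_t^2/(N-1)$ for
$j\ne j'$, and so $\|\frac1M\sum_{j\le M}\omega_j\|_t\le\theta\sigma_g$. Adding
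these bounds gives \eqref{noise} with the entries of \eqref{table}.

\emph{Drift.} Put $P=\max_{j,\,k\le K}\|u_{j,k}-x\|_t$ and
$D=\max_{e\le E}\|y_e-x\|_t$. Both are finite, by \eqref{lip} and induction on
the steps. Summing the updates gives
\begin{align}
u_{j,k}-x&=-\eta\sum_{\tau<k}(G+w_{j,\tau}+r_{j,\tau}),\notag\\
y_e-x&=-(a+\gamma e)G-Z_e-R_e,\qquad
R_e=\frac a{MK}\sum_{j,k}r_{j,k}+\gamma\sum_{\tau<e}s_\tau .\label{round}
\end{align}
By \eqref{lip}, $\|R_e\|_t\le aLP+bLD$. The triangle inequality and
\eqref{noise} now give
\[
LP\le\rho\,(\|G\|+\delta+LP),\qquad D\le h\|G\|+\nu+aLP+bLD .
\]
Set $\varepsilon=\frac32\rho\delta$. Since $\rho\le\frac13$ and
$bL\le\frac16$, it follows that
\begin{equation}\label{drift}
LP\le\tfrac12\|G\|+\varepsilon,\qquad
D\le\tfrac65\Big(\big(\tfrac32a+b\big)\|G\|+a\varepsilon+\nu\Big).
\end{equation}

\emph{Descent.} Assumption~\ref{a1} gives
$f(y)\le f(x)+\langle G,y-x\rangle+\frac L2\|y-x\|^2$. Take $y=y_E$, and use
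\eqref{round} and $\E_tZ_E=0$:
\begin{equation}\label{descent}
\E_tf(x_{t+1})-f(x)\le-h\|G\|^2+aLP\|G\|+bLD\|G\|+\tfrac L2D^2 .
\end{equation}
By \eqref{steps}, \eqref{drift} and the inequality $2pq\le p^2+q^2$,
\begin{align*}
aLP\|G\|&\le\tfrac23a\|G\|^2+\tfrac32a\varepsilon^2,\\
bLD\|G\|+\tfrac L2D^2&\le\tfrac14b\|G\|^2+\tfrac23LD^2,\\
\tfrac23LD^2&\le2L\big(\tfrac32a+b\big)^2\|G\|^2+4La^2\varepsilon^2+4L\nu^2\\
&\le\big(\tfrac16a+\tfrac59b\big)\|G\|^2+\tfrac4{27}a\varepsilon^2+4L\nu^2 .
\end{align*}
The last line uses $2L(\frac32a+b)^2=\frac92(aL)a+(6aL+2bL)b$. We have
$\frac23+\frac16=\frac56$, $\frac14+\frac59<\frac56$ and
$(\frac32+\frac4{27})\cdot\frac94<4$. Hence \eqref{descent} becomes
\[
\E_tf(x_{t+1})\le f(x_t)-\tfrac h6\|\nabla f(x_t)\|^2
+4a\rho^2\delta^2+4L\nu^2 .
\]
Take expectations, sum over $0\le t<T$ and use $f(x_T)\ge f_*$ to obtain
\eqref{main}. \hfill$\square$

\section{Proof of Proposition 1}
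Use the loss $\frac12(x-z)^2$, and give every client the two samples
$z=\pm\sigma$. The server dataset consists of $m_s$ independent uniform samples
from $\{\pm\sigma\}$, with average $z_t$ in round $t$. Then $\nabla f_i(x)=x$,
$\nabla f_s(x)=x-z_t$ and $\E z_t^2=\sigma_s^2$. Let each client draw have error
$\pm\sigma_l$, with an independent fair sign. All five assumptions hold.

Put $\alpha=\eta_g(1-(1-\eta)^K)$ and $q=(1-\gamma)^E$. Let $\alpha'$ equal
$\alpha$ for FedCLG-C, $a$ for FedCLG-S and $0$ for CLG-SGD. Let $\beta_t$ be
the average error of $g_1,\dots,g_M$, so that $\E\beta_t^2=\sigma_l^2/M$. The
recursions \eqref{local}--\eqref{server} are linear, and solving them gives
\[
x_{t+1}=q(1-\alpha)x_t+(1-q+q\alpha')z_t+q\alpha'\beta_t+W_t ,
\]
where $W_t$ is a fixed linear combination of the errors $\xi_{j,k}$. The four
terms are independent, and the last three have mean zero.

For $0\le p\le1$ we have $np(1-np/2)\le1-(1-p)^n\le np$. With \eqref{steps},
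this gives $\frac56a\le\alpha\le a$ and
$\frac12b\le1-q\le b\le\frac16$. Hence $q(1-\alpha)\ge1-h>0$, and
$q\alpha'\ge a/2$ for both versions of FedCLG. In all three cases,
\[
\E x_{t+1}^2\ge(1-2h)\,\E x_t^2+V/4 .
\]
Since $2h<1$, the inequality $\E x_t^2\ge V/(8h)$ passes from $t$ to $t+1$.
\hfill$\square$

\section{Proof of Proposition 2}
Choose a smooth function $\Phi$ with $|\Phi'|\le4$ and
\[
\Phi'(1)=2,\qquad \Phi'(1-3a)=3a-4,\qquad \Phi'(1+a)=a .
\]
Use the loss $\frac12x^2+z\Phi(x)$. Every client holds the two samples $z=\pm1$
and uses exact gradients, so $f_i(x)=x^2/2$. The server samples one fair sign
$z$ per round, so $\nabla f_s(x)=x+z\Phi'(x)$. Assumptions
\ref{a1}--\ref{a4} hold with $L=1$ and $\sigma=4$.

Suppose that $x_t=1$. Both versions of FedCLG give $y_0=1-a(1+2z)$. If $z=1$,
then $y_0=1-3a$ and $\nabla f_s(y_0)=-3$. If $z=-1$, then $y_0=1+a$ and
$\nabla f_s(y_0)=1$. In both cases $x_{t+1}=y_0-a\nabla f_s(y_0)=1$.
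\hfill$\square$

\end{document}
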